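# Sharp error bounds for belief propagation in non-Gaussian graphical models of arbitrary topology

Claude

*Autonomous unpublished manuscript*

## Abstract

Loopy belief propagation returns exact posterior means when the graph has no loops and, by a theorem of Weiss and Freeman, when the model is Gaussian. We prove a theorem that contains both cases: the error of the means is bounded by the *product* of a term measuring non-Gaussianity and a term measuring the loops.

Under a dominance condition that reduces to walk-summability for Gaussians, we bound the error of the beliefs in a non-Gaussian model by the variance error of belief propagation in one Gaussian comparison model. The graph is arbitrary, and the node potentials may be multimodal or discrete. The constants are explicit in terms of third derivatives or third cumulants. For smooth potentials they cannot be improved by a constant factor on any loopy graph. The loop term decays exponentially with the girth, and we determine the best possible base.

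For Gaussian priors with log-concave likelihoods we also prove a product bound without the dominance condition, valid whenever the messages converge.

---

Pearl's belief propagation [18] computes exact marginals on trees and is widely used on graphs with loops. Weiss and Freeman [24] analyzed it for Gaussian models on arbitrary graphs. They showed that diagonal dominance implies convergence, that the limiting means are exact, and that the variance error is a sum of covariances between replicas of a node in the unwrapped tree.

Later work has followed three main lines:

- For Gaussian models, diagonal dominance was relaxed to walk-summability [15], convergence was characterized in terms of the limiting messages [21], and the covariance fixed points were studied in depth [23]. In a normalized walk-summable model with spectral radius $\rho$ and girth $g$, the average variance error is at most $\rho^g/(1-\rho)$ [14].
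- For finite alphabets or bounded potentials, the error has been analyzed through correlation decay and monotonicity [22, 7], self-avoiding walk trees [12, 17] and loop expansions [4]. These results do not exploit closeness to a Gaussian.
- For continuous non-Gaussian models, min-sum finds the mode under convexity and scaled diagonal dominance [16]. Yates et al. [25] study when the sum-product beliefs become Gaussian in shape. Neither result compares those beliefs with the true marginals.

In this paper we remove the Gaussian hypothesis from the correctness theorem of [24]. For a smooth dominated posterior $e^{-H}$, our bound on the difference between the true and loopy means is

$$|\mu_i-\tilde\mu_i|\le \frac12\sum_{j,k,l}K_{ij}\,\|\partial_j\partial_k\partial_lH\|_\infty\,\Delta_{kl}.$$

Here $K$ is the covariance of a Gaussian comparison model, and $\Delta$ is the error that belief propagation makes in that covariance. The right side vanishes for Gaussians and for trees. We know of no earlier bound for non-Gaussian models with both properties.

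The proof develops a second-order form of Dobrushin's comparison method [9, 10]. First-order forms and their relatives appear in [19, 20, 3], and the convergence part of our theorem is a standard use of them. The new step is to track second derivatives with the weights $\Delta$, which account exactly for the dependence between replicas.

## 1 Belief propagation in pairwise models

Let $G$ be a connected simple graph on $n\ge2$ nodes, with neighborhoods $N(i)$ and girth $g$. The posterior is

$$P(dx)\propto\prod_{ij}e^{-W_{ij}(x_i,x_j)}\prod_i\nu_i(dx_i).\tag{1}$$

The $W_{ij}$ are continuous on $\mathbb R^2$. Each $\nu_i$ is a measure on $\mathbb R$, possibly discrete, that includes the observation at $i$. By moving terms into the $\nu_i$ we arrange that $W_{ij}$ vanishes when either argument is zero.

The messages start from $m^0_{ij}=1$ and are updated in parallel:

$$m_{ij}^{t+1}(x_j)\propto\int e^{-W_{ij}(x_i,x_j)}\prod_{k\in N(i)\setminus j}m^t_{ki}(x_i)\,\nu_i(dx_i),\qquad b_i^t\propto\nu_i\prod_{k\in N(i)}m^t_{ki}.\tag{2}$$

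Throughout, $X$ has law $P$. The mean and variance of $X_i$ are $\mu_i,\sigma_i^2$, and those of the limiting belief $b_i$ are $\tilde\mu_i,\tilde\sigma_i^2$. The conditional law of node $i$ is

$$P_i(x;dz)\propto e^{-\sum_{j\in N(i)}W_{ij}(z,x_j)}\nu_i(dz),$$

which we consider for all real $x$. We write $P_if(x)=\int f(z)P_i(x;dz)$.

### 1.1 The unwrapped tree

Let $\tilde G$ be the fully unwrapped tree (the universal cover) of $G$, with the potentials copied onto it. A node $u$ of $\tilde G$ is a *replica* of a node $\pi u$ of $G$. The set of replicas of $i$ is $\Lambda_i$. The automorphisms of $\tilde G$ that preserve $\pi$ act transitively on each $\Lambda_i$. Distinct replicas of a node are at distance at least $g$, since the path between them projects to a walk containing a cycle. As in [24], $(Ox)_u=x_{\pi u}$.

The *ball model* of radius $t$ about a root $o$ uses the potentials inside that ball and sets all outside variables to zero. Its root marginal is $b^t_{\pi o}$. By our normalization of $W$, every node $u$ of the ball, including each leaf, has conditional law $P_{\pi u}$ given its neighbors. We assume that $P$, the $P_i(x;\cdot)$ and the ball models are normalizable with finite second moments. This is verified below for our explicit classes.

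A fixed point of (2) with normalizable beliefs defines a law $\tilde P$ on the whole tree. On a finite subtree, take the product of its potentials and of the messages entering it. These laws are consistent, because integrating out a leaf is an application of (2). The law $\tilde P$ is invariant under the automorphisms above, has marginals $b_{\pi u}$, and has the conditional laws prescribed by the potentials. This is the periodic beliefs construction of [24].

### 1.2 Dominated models

For a continuous function $F$ of finitely many real variables, put

$$\delta_u(F)=\|\partial_uF\|_\infty,\qquad\delta_{uw}(F)=\|\partial_u\partial_wF\|_\infty,$$

with derivatives in the weak sense. Equivalently, these are the suprema of the absolute first and second difference quotients. Bounds on them therefore survive averaging, mollification and pointwise limits. We call $F$ *admissible* if all of them are finite. In one variable we write $\|f'\|$ and $\|f''\|$.

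A *comparison matrix* is a symmetric positive definite matrix $M$ whose off-diagonal entries are negative on the edges of $G$ and zero elsewhere. Set

$$v_i=1/M_{ii},\qquad C=I-\operatorname{diag}(v)M,\qquad K=M^{-1}.$$

The matrix $C$ is nonnegative with zero diagonal. By Perron–Frobenius there is a positive vector $\zeta$ with $C\zeta=\rho\zeta$, where $\rho$ is the spectral radius. Positive definiteness of $M$ gives $\rho<1$.

**Definition:** For each $i$, let $D^i$ be a symmetric nonnegative matrix indexed by $N(i)$. The model is *$(M,D)$-dominated* if, for all $i$, all $j,k\in N(i)$, all $x$ and all admissible $f$,

$$\operatorname{Var}P_i(x;\cdot)\le v_i,\qquad\delta_j(P_if)\le C_{ij}\|f'\|,\qquad\delta_{jk}(P_if)\le C_{ij}C_{ik}\|f''\|+D^i_{jk}\|f'\|.\tag{3}$$

Thus $D$ measures how nonlinearly a node responds to its neighbors. In a Gaussian model with precision $J$, the neighbors only translate the conditional law, and they do so linearly. Then (3) holds with $M_{ii}=J_{ii}$, $M_{ij}=-|J_{ij}|$ and $D=0$. In that case $M\succ0$ is exactly walk-summability [15], which includes the diagonal dominance assumed in [24].

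### 1.3 The Gaussian comparison model

Let $\tilde C_{uw}=C_{\pi u,\pi w}$ for adjacent $u,w$, and zero otherwise. We have $K=\sum_{k\geq 0}C^k\operatorname{diag}(v)$, and we define the symmetric matrix $\tilde K=\sum_{k\ge0}\tilde C^k\operatorname{diag}(Ov)$. A walk in $G$ from $\pi u$ has exactly one lift starting at $u$. Hence $\tilde K$ is finite and

$$\Delta_{uw}:=K_{\pi u,\pi w}-\tilde K_{uw}=\sum_{w'\in\Lambda_{\pi w}\setminus w}\tilde K_{uw'}\ \ge0.\tag{4}$$

We write $\Delta_{ii}$ and $\Delta_{ij}$ for the values of $\Delta$ on a replica of a node or an edge. For $j,k\in N(i)$, we write $\Delta^i_{jk}$ for its value on the corresponding neighbors of a replica of $i$.

In the Gaussian model with precision $M$, belief propagation returns the variance $\tilde K_{uu}$ [15]. So $\Delta_{ii}$ is its variance error, and (4) is the replica sum of Weiss and Freeman.

Subtracting $\tilde K=\tilde C\tilde K+\operatorname{diag}(Ov)$ from the lift of $K=CK+\operatorname{diag}(v)$ gives

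$$(\tilde C\Delta)_{uw}=\Delta_{uw}-v_{\pi u}\,\mathbf 1[u\ne w,\ \pi u=\pi w].\tag{5}$$

In particular,

$$\sum_kC_{ik}\Delta^i_{jk}=\Delta_{ij},\qquad\sum_jC_{ij}\Delta_{ij}=\Delta_{ii}.\tag{6}$$

We also use three standard facts. A density $e^{-H}$ is called $\alpha$-strongly log-concave if $H-\alpha|x|^2/2$ is convex.

- Marginals of log-concave functions are log-concave (Prékopa's theorem; see [2]). In particular, marginalization preserves $\alpha$-strong log-concavity.
- Under an $\alpha$-strongly log-concave law, a $1$-Lipschitz function has variance at most $1/\alpha$ [2].
- Such a function deviates from its mean by more than $s$ with probability at most $2e^{-\alpha s^2/2}$ [13].

## 2 Dynamics and accuracy of belief propagation

The true posterior and the beliefs can both be placed on $\tilde G$. The posterior becomes the law of $OX$, under which all replicas of a node are equal. This law is preserved when the replicas are resampled with one common draw. The law computed by belief propagation is preserved when they are resampled independently. The difference between the two procedures is visible only to second derivatives of a test function. In a Gaussian model, resampling keeps linear functions linear, so the means are exact. In general it creates second derivatives of size $D$.

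Define the nonnegative vectors

$$d_i=\frac12\sum_{j,k\in N(i)}D^i_{jk}\Delta^i_{jk},\qquad a=(I-C)^{-1}d=K\operatorname{diag}(v)^{-1}d.\tag{7}$$

This section proves four claims. The first is the main theorem.

**Claim 1:** In an $(M,D)$-dominated model, $b_i^t$ converges to a limit $b_i$ in the Wasserstein-1 distance at rate $O(\rho^t)$. For every admissible $f$,

$$\Big|Ef(X_i)-\int f\,db_i\Big|\le a_i\|f'\|+\tfrac12\Delta_{ii}\|f''\|.\tag{8}$$

In particular $|\mu_i-\tilde\mu_i|\le a_i$. Every fixed point whose beliefs have finite first moments has these same beliefs.

**Claim 2:** In an $(M,D)$-dominated model, for every $L>0$,

$$|\sigma_i^2-\tilde\sigma_i^2|\le\Delta_{ii}+2La_i+a_i^2+\tau_i(L).$$

Here $\tau_i(L)$ is the larger of the values of $E(|Z-EZ|-L)_+^2$ for $Z=X_i$ and for $Z\sim b_i$. If $a_i=0$, then $|\sigma_i^2-\tilde\sigma_i^2|\le\Delta_{ii}$.

**Claim 3:** The following two classes of models are dominated and satisfy the integrability assumptions of section 1.1.

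(a) *Bilinear couplings with arbitrary node potentials.* Let $W_{ij}=J_{ij}x_ix_j$ with $J_{ij}\neq0$. Suppose that for every real $\theta$ the measure $e^{\theta z}\nu_i(dz)$ is normalizable, with cumulants satisfying

$$\kappa_2\le v_i,\qquad\kappa_2^2+\kappa_4/2\le v_i^2,\qquad|\kappa_3|\le s_i.$$

Suppose that the matrix with $M_{ii}=1/v_i$ and $M_{ij}=-|J_{ij}|$ is positive definite. Then Claim 1 holds with

$$a_i=\frac12\sum_jK_{ij}\,\frac{s_j}{v_j^3}\,\Delta_{jj}.\tag{9}$$

(b) *Smooth potentials.* Let $P\propto e^{-H}dx$ have $C^3$ potentials. Suppose that $\partial_i^2H\ge M_{ii}$ and $|\partial_i\partial_jH|\le|M_{ij}|$ for $i\ne j$, where $M$ is a comparison matrix. Suppose that the numbers $T_{jkl}=\|\partial_j\partial_k\partial_lH\|_\infty$ are finite. Then Claims 1 and 2 hold with

$$a_i=\frac12\sum_{j,k,l}K_{ij}T_{jkl}\Delta_{kl},\qquad\tau_i(L)\le4K_{ii}e^{-L^2/(2K_{ii})}.\tag{10}$$

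Only triples contained in one node or one edge contribute to the sum.

**Claim 4:** Let $\lambda=\rho/(1+\sqrt{1-\rho^2})$. If $u,w$ are at distance $r<g$, then

$$\Delta_{uw}\le\frac{4\sqrt{v_{\pi u}v_{\pi w}}}{1-\rho^2}\,\lambda^{g-r}.$$

The base $\lambda$ cannot be replaced by a smaller function of $\rho$.

For example, suppose in (a) that $v_i=1$, $s_i\le s$ and $\sum_{j\in N(i)}|J_{ij}|\le\beta<1$ for all $i$. Then, whatever the size of the graph,

$$\max_i|\mu_i-\tilde\mu_i|\le\frac{2\,s\,\lambda^g}{(1-\beta)(1-\rho^2)}.$$

Even for Gaussians, Claims 2 and 4 improve the order of the variance bound in [14] from $\rho^g$ to $\lambda^g$. As $\rho\to1$, this shortens the decay length from order $(1-\rho)^{-1}$ to order $(1-\rho)^{-1/2}$.

### 2.1 Resampling on the unwrapped tree

All test functions on $\tilde G$ depend on finitely many variables. Let $P_uF$ be the function obtained by integrating $x_u$ against $P_{\pi u}$, evaluated at the neighbors of $u$. Let $D^u$ be $D^{\pi u}$ placed on the neighbors of $u$ and extended by zero.

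If no two nodes of a set $\Lambda$ are adjacent, the operators $P_u$, $u\in\Lambda$, commute. Only finitely many act nontrivially on a given $F$. Their product $Q_\Lambda$ resamples the nodes of $\Lambda$ independently. Let $A_\Lambda$ be the identity matrix with the rows in $\Lambda$ replaced by those of $\tilde C$. Write $\delta(F)$ for the vector $(\delta_u(F))$ and $\Theta(F)$ for the matrix $(\delta_{uw}(F))$.

**Resampling lemma:** For admissible $F$, entrywise,

$$\delta(Q_\Lambda F)\le A_\Lambda^T\delta(F),\qquad\Theta(Q_\Lambda F)\le A_\Lambda^T\Theta(F)A_\Lambda+\sum_{u\in\Lambda}\delta_u(F)D^u.\tag{11}$$

The first inequality holds for all Lipschitz $F$.

*Proof:* First take $\Lambda=\{u\}$. Separate the two roles of the remaining variables by setting

$$\Phi(x,y)=\int F(x|_{x_u=z})\,P_{\pi u}(y;dz).$$

Differences in $x$ pass under the integral. A difference quotient of $F$ in $x_w$ is an admissible function of $z$ with Lipschitz constant at most $\delta_{uw}(F)$. So (3) gives, for $w,w'\ne u$,

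$$|\partial_{x_w}\Phi|\le\delta_w,\quad|\partial_{y_w}\Phi|\le\tilde C_{uw}\delta_u,\quad|\partial_{x_w}\partial_{x_{w'}}\Phi|\le\delta_{ww'},\quad|\partial_{x_w}\partial_{y_{w'}}\Phi|\le\tilde C_{uw'}\delta_{uw},$$

$$|\partial_{y_w}\partial_{y_{w'}}\Phi|\le\tilde C_{uw}\tilde C_{uw'}\delta_{uu}+D^u_{ww'}\delta_u,$$

where the seminorms are those of $F$. Now $P_uF(x)=\Phi(x,x)$, and this does not depend on $x_u$. Mollifying $\Phi$ and applying the chain rule proves (11) for one node.

For general $\Lambda$, resample one node at a time. Since no two nodes of $\Lambda$ are adjacent, the matrices $A_{\{u\}}$ multiply to $A_\Lambda$. For the same reason, resampling $u$ does not increase $\delta_{u'}$ for another $u'\in\Lambda$, and $A_{\{u'\}}^TD^uA_{\{u'\}}=D^u$. This gives (11). The statement for Lipschitz $F$ follows by mollification. □

From now on let $Q_i=Q_{\Lambda_i}$ and $A_i=A_{\Lambda_i}$, and put

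$$\ell_i(F)=\frac{v_i}2\sum_{u,w\in\Lambda_i,\ u\ne w}\delta_{uw}(F),\qquad\mathcal B(F)=\sum_ua_{\pi u}\delta_u(F)+\frac12\sum_{u,w}\Delta_{uw}\delta_{uw}(F).$$

The next two lemmas show that resampling the replicas of $i$ independently changes the true expectation by at most $\ell_i$, and lowers $\mathcal B$ by at least as much.

**Replica lemma:** For admissible $F$, $\ |EF(OX)-E(Q_iF)(OX)|\le\ell_i(F)$.

*Proof:* Condition on all $X_j$ with $j\ne i$. Then $F$ becomes a function $\Phi$ of finitely many replicas $u_1,\dots,u_m$ of $i$. All these replicas see the same neighboring values. So we must compare $E\Phi(\xi,\dots,\xi)$ with $E\Phi(\xi_1,\dots,\xi_m)$, where $\xi,\xi_1,\dots,\xi_m$ are independent with law $P_i(X;\cdot)$.

Replace the arguments one at a time, as in Lindeberg's method. At step $r$, let $\Psi(s,t)=\Phi(\xi_1,\dots,\xi_{r-1},s,t,\dots,t)$. Since $\xi$ and $\xi_r$ are exchangeable,

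$$E[\Psi(\xi,\xi)-\Psi(\xi_r,\xi)]=\tfrac12E[\Psi(\xi,\xi)-\Psi(\xi_r,\xi)-\Psi(\xi,\xi_r)+\Psi(\xi_r,\xi_r)].\tag{12}$$

The bracket on the right is a mixed second difference. Hence (12) is at most

$$\tfrac12E(\xi-\xi_r)^2\sum_{r'>r}\delta_{u_ru_{r'}}(F)\le v_i\sum_{r'>r}\delta_{u_ru_{r'}}(F)$$

in absolute value. Summing over $r$ finishes the proof. □

**Balance lemma:** For admissible $F$, $\ \mathcal B(Q_iF)+\ell_i(F)\le\mathcal B(F)$.

*Proof:* We first show that

$$(A_i\Delta A_i^T)_{uw}=\Delta_{uw}-v_i\,\mathbf 1[u,w\in\Lambda_i,\ u\ne w].\tag{13}$$

If neither node lies in $\Lambda_i$, there is nothing to prove. If only $u$ does, the entry is $(\tilde C\Delta)_{uw}=\Delta_{uw}$ by (5), and symmetrically if only $w$ does. If both do, no neighbor $w'$ of $w$ lies in $\Lambda_i$. The entry is then

$$\sum_{w'}\tilde C_{ww'}(\tilde C\Delta)_{uw'}=\sum_{w'}\tilde C_{ww'}\Delta_{w'u}=(\tilde C\Delta)_{wu},$$

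and (5) gives (13).

Next, $\frac12\sum_{w,w'}\Delta_{ww'}D^u_{ww'}=d_i$ for $u\in\Lambda_i$. Since $a$ and $\Delta$ are nonnegative, (11) yields

$$\mathcal B(Q_iF)\le\sum_u\big((A_iOa)_u+d_i\mathbf 1[u\in\Lambda_i]\big)\delta_u(F)+\frac12\sum_{u,w}(A_i\Delta A_i^T)_{uw}\delta_{uw}(F).$$

The coefficient of $\delta_u(F)$ equals $a_{\pi u}$ because $a=Ca+d$. By (13), the right side is $\mathcal B(F)-\ell_i(F)$. □

### 2.2 Proof of claim 1

*Convergence.* Put $|F|_\zeta=\sum_u\zeta_{\pi u}\delta_u(F)$. Let $\tilde E_t$ denote expectation in the ball model of radius $t$ about any root. For $u$ in the ball, the resampling lemma applied to $|x_u|$ gives

$$\tilde E_t|x_u|\le\int|z|\,P_{\pi u}(0;dz)+\sum_w\tilde C_{uw}\tilde E_t|x_w|.$$

Dividing by $\zeta_{\pi u}$ and maximizing over $u$ shows that $\tilde E_t|x_u|\le c\,\zeta_{\pi u}$, where $c=(1-\rho)^{-1}\max_i\zeta_i^{-1}\int|z|P_i(0;dz)$. Therefore every Lipschitz $F$ satisfies

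$$|\tilde E_tF-F(0)|\le c\,|F|_\zeta.\tag{14}$$

Two-color the tree. Let $F_k$ be the result of $k$ resampling steps applied to $F$, alternating between the color classes. By (11) and $C\zeta=\rho\zeta$, no step increases $|\cdot|_\zeta$. After the first step the function depends on one color only, so each later step contracts this seminorm by $\rho$. Thus $|F_k|_\zeta\le\rho^{k-1}|F|_\zeta$.

Suppose $F$ depends only on nodes within distance $r$ of the root, and $1\le k\le t-r$. Then only nodes of the ball have been resampled, so $\tilde E_tF=\tilde E_tF_k$. By (14),

$$|\tilde E_tF-F_k(0)|\le c\rho^{k-1}|F|_\zeta.$$

It follows that $F_k(0)$ has a limit $\tilde EF$, which does not depend on the root, and that

$$|\tilde E_tF-\tilde EF|\le2c\rho^{t-r-1}|F|_\zeta.\tag{15}$$

Take $F=f(x_u)$ with root $u$. By Kantorovich duality and completeness of the Wasserstein distance, $b^t_{\pi u}$ converges as claimed, and $\tilde Ef(x_u)=\int f\,db_{\pi u}$.

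The functional $\tilde E$ inherits (14) and satisfies $\tilde EP_uF=\tilde EF$ for all $u$. Expectation under the law $\tilde P$ of a fixed point with finite first moments has the same two properties, with another constant. It therefore also equals $\lim_k F_k(0)$, which proves the statement about fixed points.

*Accuracy.* For admissible $F$, let $e(F)=EF(OX)-\tilde EF$. The replica and balance lemmas give

$$|e(F)|\le|e(Q_iF)|+\mathcal B(F)-\mathcal B(Q_iF).$$

Let $Q=Q_n\cdots Q_1$. Telescoping and using $\mathcal B\ge0$, we obtain $|e(F)|\le|e(Q^kF)|+\mathcal B(F)$ for every $k$.

Each $A_i$ is nonnegative and changes only the coordinates in $\Lambda_i$. Applied to a vector bounded above by $O\zeta$, it makes those coordinates at most $\rho\zeta_i$. Hence $A_1\cdots A_nO\zeta\le\rho\,O\zeta$, and (11) gives $|QF|_\zeta\le\rho|F|_\zeta$. Comparing both expectations with the value at $0$, we find

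$$|e(Q^kF)|\le\big(c+\max_iE|X_i|/\zeta_i\big)\,\rho^k|F|_\zeta\longrightarrow0.$$

We conclude that

$$|EF(OX)-\tilde EF|\le\mathcal B(F)\tag{16}$$

for every admissible $F$. The choice $F=f(x_u)$ is (8). □

### 2.3 Proof of claim 2

The function $f_L(z)=z^2-(|z|-L)_+^2$ satisfies $f_L(z)\le z^2$, $\|f_L'\|=2L$ and $\|f_L''\|=2$. By (8),

$$Ef_L(X_i-\mu_i)\le\int(z-\mu_i)^2\,db_i+2La_i+\Delta_{ii}\le\tilde\sigma_i^2+a_i^2+2La_i+\Delta_{ii}.$$

The left side is at least $\sigma_i^2-\tau_i(L)$, and it increases to $\sigma_i^2$ as $L\to\infty$. The same argument applies with the two laws exchanged. Both assertions follow. □

### 2.4 Proof of claim 3

The restriction of $\tilde C$ to a ball has spectral radius at most $\rho$, since $\tilde CO\zeta=\rho\,O\zeta$. So the copy of $M$ on a ball is positive definite. Its inverse is a sum over walks in the ball and is entrywise at most $\tilde K$.

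*(a)* Since $\kappa_2\le v_i$ for every tilt, the Laplace transform of $\nu_i$ is at most a constant times that of a Gaussian of variance $v_i$. Consider the normalizing integral of (1), with an arbitrary linear term added to the exponent. The exponent is affine in each variable separately. We may therefore bound the integral by replacing the $\nu_i$ with these Gaussians, one at a time. The result is finite because $M\succ0$. The same argument applies on balls, so all the required moments exist.

Let $Z$ have the tilted law, with mean $m$, and put $\varphi(\theta)=Ef(Z)$. We may assume $\kappa_2>0$, since otherwise $\varphi$ is constant. With $Z'$ an independent copy of $Z$,

$$\varphi'=\tfrac12E[(f(Z)-f(Z'))(Z-Z')],\qquad\text{so}\qquad|\varphi'|\le\kappa_2\|f'\|.$$

The polynomial $p(z)=(z-m)^2-\kappa_2-(\kappa_3/\kappa_2)(z-m)$ is orthogonal to all affine functions and has two distinct real roots. It satisfies $Ep(Z)^2=\kappa_4+2\kappa_2^2-\kappa_3^2/\kappa_2\le2v_i^2$. Let $f_0$ be the affine function that agrees with $f$ at the roots. The interpolation remainder formula gives $|f-f_0|\le\frac12\|f''\|\,|p|$. Now

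$$\varphi''=E\big[f(Z)((Z-m)^2-\kappa_2)\big]=E[(f-f_0)(Z)\,p(Z)]+\frac{\kappa_3}{\kappa_2}\varphi'.\tag{17}$$

Thus $|\varphi''|\le v_i^2\|f''\|+s_i\|f'\|$.

Since $P_if(x)=\varphi(-\sum_{j\in N(i)}J_{ij}x_j)$, condition (3) holds with $D^i_{jk}=s_iC_{ij}C_{ik}/v_i^2$. By (6), $d_i=s_i\Delta_{ii}/(2v_i^2)$, and (7) gives (9).

*(b)* For any vector $y$, writing $|y|$ for its entrywise absolute value,

$$y^T(\nabla^2H)y\ge|y|^TM|y|\ge y_i^2/K_{ii}.$$

The same holds on balls. The first inequality gives strong log-concavity and hence integrability. By the second inequality and Prékopa's theorem, the law of $X_i$ and every $b_i^t$ are $K_{ii}^{-1}$-strongly log-concave. Their tail bound passes to the limit $b_i$. Hence

$$\tau_i(L)\le\int_0^\infty4s\,e^{-(L+s)^2/(2K_{ii})}ds\le4K_{ii}e^{-L^2/(2K_{ii})}.$$

The variance condition in (3) follows from $\partial_i^2H\ge1/v_i$. For the other two conditions, let subscripts on $H$ denote derivatives. Fix the other variables $x$ and consider

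$$dZ_t=-H_i(x|_{x_i=Z_t})\,dt+\sqrt2\,dB_t,\qquad Z_0=0.$$

The drift is $C^2$ and decreasing in $Z_t$, and the noise is additive. So for each Brownian path the solution exists for all time and is $C^2$ in $x$. Its derivatives $Y_j=\partial_jZ_t$ and $Y_{jk}=\partial_j\partial_kZ_t$ start at zero and satisfy

$$\dot Y_j=-H_{ii}Y_j-H_{ij},\qquad\dot Y_{jk}=-H_{ii}Y_{jk}-(H_{iii}Y_jY_k+H_{iik}Y_j+H_{iij}Y_k+H_{ijk}).$$

Since $H_{ii}\ge1/v_i$, we get $|Y_j|\le C_{ij}$ and

$$|Y_{jk}|\le D^i_{jk}:=v_i\,(T_{iii}C_{ij}C_{ik}+T_{iik}C_{ij}+T_{iij}C_{ik}+T_{ijk}).$$

By the chain rule, $x\mapsto Ef(Z_t)$ satisfies the derivative bounds in (3). Coupling with a stationary solution driven by the same noise shows that $Ef(Z_t)\to P_if(x)$. Hence $P_if$ satisfies them too.

Finally, $T_{ijk}=0$ for three distinct indices, so (6) gives

$$d_i=\frac{v_i}2\Big(T_{iii}\Delta_{ii}+2\sum_{j\in N(i)}T_{iij}\Delta_{ij}+\sum_{j\in N(i)}T_{ijj}\Delta_{jj}\Big).$$

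Substituting in (7) proves (10). □

### 2.5 Proof of claim 4

We use polynomial approximation in the manner of [8]. The matrix $S=\operatorname{diag}(v)^{-1/2}C\operatorname{diag}(v)^{1/2}$ is symmetric with norm $\rho$. Its copy $\tilde S$ on the tree has norm at most $\rho$, by the Schur test with the lifted Perron vector. We have

$$\Delta_{uw}=\sqrt{v_{\pi u}v_{\pi w}}\,\big[(I-S)^{-1}_{\pi u,\pi w}-(I-\tilde S)^{-1}_{uw}\big].$$

Every other replica of $\pi w$ is at distance at least $m=g-r$ from $u$. So $p(S)_{\pi u,\pi w}=p(\tilde S)_{uw}$ for each polynomial $p$ of degree less than $m$.

By a theorem of Chebyshev [1], for $A>1$ the best uniform approximation to $1/(A-y)$ on $[-1,1]$ by polynomials of degree at most $m-1$ has error $(A-\sqrt{A^2-1})^{m-1}/(A^2-1)$. Taking $A=1/\rho$, we can approximate $1/(1-y)$ on $[-\rho,\rho]$ to within $\rho\lambda^{m-1}/(1-\rho^2)$. Apply this to both $S$ and $\tilde S$, and use $\rho\le2\lambda$. The bound follows.

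On a cycle of length $g$ with $v_i=1$ and $C_{ij}=\rho/2$, the tree is a line and $\tilde K_{uw}=\lambda^{|u-w|}/\sqrt{1-\rho^2}$. Then (4) gives $\Delta_{ii}=2\lambda^g/\big((1-\lambda^g)\sqrt{1-\rho^2}\big)$, so the base is optimal. □

## 3 Fixed points without dominance

Gaussian means are exact whenever belief propagation converges, even if the model is not walk-summable. This statement also has a non-Gaussian form. Consider $P\propto e^{-H}dx$ with

$$H(x)=\tfrac12x^TJx+\sum_i\phi_i(x_i),\qquad\phi_i\in C^2,\quad0\le\phi_i''\le\eta.\tag{18}$$

Here $J$ is symmetric with graph $G$, and $W_{ij}=J_{ij}x_ix_j$. The model is Gaussian when $\eta=0$.

We assume that $J$, and its copy on every finite subtree of $\tilde G$, have all eigenvalues at least $\alpha>0$. This is weaker than walk-summability. For example, take the complete graph on four nodes with $J_{ii}=1$ and $J_{ij}=0.34$. It is not walk-summable, since $3(0.34)>1$, but we can take $\alpha=1-2\sqrt2\,(0.34)>0$.

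**Claim 5:** Let $G$ contain a cycle. Put $\gamma=\max_i\sum_{j=1}^n|J_{ij}|$, $q=1-\alpha/\gamma$ and $k=\lfloor g/2\rfloor$. Suppose that the messages for (18), normalized by $m_{ij}^t(0)=1$, converge pointwise to positive finite limits. Then

$$\Big(\frac1n\sum_i(\mu_i-\tilde\mu_i)^2\Big)^{1/2}\le\frac{\eta\,(k+2)\,q^k}{2\alpha^{3/2}}.$$

The proof rests on two lemmas.

**Limit lemma:** The limiting messages form a fixed point. The finite marginals of its law $\tilde P$ are $\alpha$-strongly log-concave.

*Proof:* The density proportional to $\nu_i\prod_{l\in N(i)\setminus j}m^t_{li}$ is a marginal of a model on a finite subtree, so it is $\alpha$-strongly log-concave. Finite convex functions with a finite pointwise limit converge locally uniformly. These unnormalized densities therefore have a common Gaussian majorant, and we may pass to the limit in (2).

Likewise, the product of the potentials in a finite subtree and the messages $m^t$ entering it is a marginal of the model on a larger subtree. It is thus $\alpha$-strongly log-concave, and so is its pointwise limit. □

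The second lemma concerns an auxiliary-variable sampler of the kind used by Geman and Yang [11]. Put $\Gamma=\gamma I-J$. Then $\Gamma=R^TR$, where $R$ has a row $\sqrt{|J_{ij}|}\,(e_i-\operatorname{sign}(J_{ij})e_j)$ for each edge and a row $(\gamma-\sum_j|J_{ij}|)^{1/2}e_i$ for each node. Given $x$, set

$$y=Rx+\xi,\qquad\theta=R^Ty,\qquad\Phi_i(x)=S_i(\theta_i,U_i).$$

The noise consists of independent standard Gaussians $\xi$, one per row, and independent uniform variables $U_i$ on $(0,1)$. The function $S_i(\theta,\cdot)$ is the quantile function of the density

$$p_{i,\theta}(z)\propto e^{-\gamma z^2/2-\phi_i(z)+\theta z}.$$

Copying the rows of $R$ defines the same step on $\tilde G$, where we keep the symbols $\Gamma$ and $\Phi$.

**Sampling lemma:** With independent noise, $\Phi$ preserves $P$ on $G$ and $\tilde P$ on $\tilde G$. For every fixed value of the noise, on either graph,

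$$|\Phi_u(x)-\Phi_u(x')|\le\gamma^{-1}|(\Gamma(x-x'))_u|,\qquad\|\gamma^{-1}\Gamma\|_{\ell^2\to\ell^2}\le q.\tag{19}$$

*Proof:* In the joint exponent $-H(x)-|y-Rx|^2/2$, the couplings between the $x_i$ cancel. Given $y$, the $x_i$ are independent with densities $p_{i,\theta_i}$. On $\tilde G$, the same computation applies to any finite set of nodes, conditionally on $y$ and on the remaining nodes. Thus $\Phi$ redraws $x$ from its conditional law given $y$, which proves invariance.

For $s>0$, the ratio $p_{i,\theta+\gamma s}(z)/p_{i,\theta}(z)$ increases in $z$. The ratio $p_{i,\theta+\gamma s}(z+s)/p_{i,\theta}(z)$ is proportional to $e^{\phi_i(z)-\phi_i(z+s)}$, which is nonincreasing. The resulting stochastic orderings give $0\le S_i(\theta+\gamma s,U)-S_i(\theta,U)\le s$. This proves the first inequality in (19). The second follows from $0\preceq\Gamma\preceq(\gamma-\alpha)I$. □

*Proof of Claim 5:* For a random vector in $\mathbb R^n$, write $\|Z\|=(n^{-1}\sum_iEZ_i^2)^{1/2}$. Put $\mathcal E=\|\mu-\tilde\mu\|$.

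Draw $X^0\sim P$, $\tilde X^0\sim\tilde P$, and noise $\omega$ for $k$ steps on $G$, all independently. Let $X^r$ be the chain on $G$. Let $\tilde X^r$ be the chain on $\tilde G$ in which every replica of a node or edge uses the noise of the original.

By the invariance of $\tilde P$ under automorphisms, $E[\tilde X^r_u\mid\omega]$ depends only on $\pi u$. Call it $Y^r_{\pi u}$. Then $Y^0=\tilde\mu$.

For fixed $\omega$, the quantities $\tilde X_u^r$ and $\gamma^{-1}(\Gamma\tilde X^r)_u$ depend on finitely many coordinates of $\tilde X^0$. By (19), their Lipschitz constants are at most $q^r$ and $q^{r+1}$. By the limit lemma, their conditional standard deviations are at most $q^r/\sqrt\alpha$ and $q^{r+1}/\sqrt\alpha$.

With copied noise, $\Phi$ commutes with $O$. So, for the step $\Phi$ from time $r$ to $r+1$ and for $u\in\Lambda_i$,

$$|Y_i^{r+1}-\Phi_i(Y^r)|\le E\big[\gamma^{-1}|(\Gamma(\tilde X^r-OY^r))_u|\ \big|\ \omega\big]\le q^{r+1}/\sqrt\alpha.$$

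Consequently $\|X^{r+1}-Y^{r+1}\|\le q\|X^r-Y^r\|+q^{r+1}/\sqrt\alpha$. Also $\|X^0-Y^0\|\le\mathcal E+1/\sqrt\alpha$. Choose a replica $u(i)$ of each $i$ and put $Z_i=\tilde X^k_{u(i)}$. Since $\|Z-Y^k\|\le q^k/\sqrt\alpha$, we obtain

$$\|X^k-Z\|\le q^k\big(\mathcal E+(k+2)/\sqrt\alpha\big).\tag{20}$$

The variable $Z_i$ uses noise only from nodes within distance $k-1$ of $u(i)$ and from their incident edges. Suppose two of these nodes, or two of these edges, had the same original. Then two distinct replicas of one node would be within distance $2k-1<g$, which is impossible. So the noise entering $Z_i$ is independent, and $Z_i\sim b_i$ by the sampling lemma. Also $X^k\sim P$.

Integration by parts in one variable, under $P$ and under $\tilde P$, now gives

$$(J\mu)_i+E\phi_i'(X_i^k)=0,\qquad(J\tilde\mu)_i+E\phi_i'(Z_i)=0.$$

Identities of this kind are used to analyze expectation propagation in [6]. The function $\psi_i(z)=\phi_i'(z)-\eta z/2$ is $(\eta/2)$-Lipschitz, and subtraction gives

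$$\big((J+\tfrac\eta2I)(\mu-\tilde\mu)\big)_i=E[\psi_i(Z_i)-\psi_i(X_i^k)].$$

By (20), $(\alpha+\frac\eta2)\mathcal E\le\frac\eta2q^k\big(\mathcal E+(k+2)/\sqrt\alpha\big)$. Since $q^k\le1$, the claim follows. □

## 4 Extensions

### 4.1 The sign of the error

Weiss and Freeman showed that loopy beliefs are overconfident in attractive Gaussian models. The proof of Claim 1 gives a similar one-sided statement. The device of preserving a cone of test functions is familiar from comparison theorems for diffusions [5].

**Claim 6:** In the setting of Claim 3(a), suppose that $J_{ij}<0$ on every edge, and that $\kappa_3\ge0$ for every node and every tilt. Then $Ef(X_i)\ge\int f\,db_i$ for all nondecreasing convex admissible $f$. In particular $0\le\mu_i-\tilde\mu_i\le a_i$.

*Proof:* For such $f$ we have $\varphi'\ge0$. Convexity gives $(f-f_0)p\ge0$, so $\varphi''\ge0$ by (17).

Consider the cone of admissible $F$ whose first and second derivatives are all nonnegative. The tilt $\theta$ increases with each neighboring variable. Hence, for $F$ in the cone, all five kinds of derivative of $\Phi$ in the resampling lemma are nonnegative. So each $Q_i$ preserves the cone.

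On the cone, (12) is nonnegative, so $e(F)\ge e(Q_iF)$. Thus $e(F)\ge\lim_ke(Q^kF)=0$. □

### 4.2 Vector-valued nodes

Claim 1 also holds when $x_i$ ranges over a Euclidean space. Define $\delta_u$ and $\delta_{uw}$ as suprema over unit directions, and read the variance in (3) as the trace of the conditional covariance. The bracket in (12) is then bounded by $|\xi-\xi_r|^2\sum_{r'>r}\delta_{u_ru_{r'}}(F)$, and $E|\xi-\xi_r|^2\le2v_i$. The other steps of sections 2.1 and 2.2 involve only these seminorms and the norms $|x_u|$, and are unchanged. Testing with linear $f$ bounds the Euclidean error of the mean by $a_i$.

## 5 Examples

Claim 3(a) requires no convexity. For binary nodes with values $\pm1$ and tilted mean $m$,

$$\kappa_2=1-m^2,\qquad\kappa_3=-2m(1-m^2),\qquad\kappa_2^2+\kappa_4/2=2m^2(1-m^2).$$

So we may take $v_i=1$ and $s_i=4/(3\sqrt3)$. Cumulants add under convolution, so for a mixture of $N(-b,1)$ and $N(b,1)$ with $b\ge0$ we may take $v_i=1+b^2$ and $s_i=4b^3/(3\sqrt3)$. This covers bimodal potentials, and as $b\to0$ the bound (9) vanishes like $b^3$.

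We now show that both terms of (8) are sharp. For the second, take the Gaussian model with precision $M$. Then $a=0$ and $\sigma_i^2-\tilde\sigma_i^2=\Delta_{ii}$, so the functions $f_L$ of section 2.3 approach equality. For the first, we perturb this model.

**Claim 7:** Let $G$ contain a cycle, let $M$ be any comparison matrix, and let $h_j\ge0$ be not all zero. Consider

$$H(x)=\tfrac12x^TMx-\varepsilon\sum_jh_j\psi(x_j),\qquad\psi(z)=L^2z-L^3\sin(z/L).$$

For small $\varepsilon>0$, Claim 3(b) applies with comparison matrix $M-\varepsilon L\operatorname{diag}(h)$ and $T_{jjj}=\varepsilon h_j$. With $a$ given by (10), every node satisfies

$$\lim_{L\to\infty}\ \lim_{\varepsilon\to0}\ \frac{\mu_i-\tilde\mu_i}{a_i}=1.$$

*Proof:* We have $\psi'=L^2(1-\cos(z/L))$, $|\psi''|\le L$ and $\|\psi'''\|_\infty=1$, so Claim 3(b) applies. The matrices $K$ and $\Delta$ depend continuously on the comparison matrix. Hence $a_i/\varepsilon\to\frac12\sum_jK_{ij}h_j\Delta_{jj}$. This limit is positive because $G$ is connected and has a cycle.

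Integration by parts gives $\int\partial_iH\,dP_i=0$. Both $E$ and $\tilde E$ are invariant under resampling a node, so

$$(M(\mu-\tilde\mu))_j=\varepsilon h_j\Big(E\psi'(X_j)-\int\psi'\,db_j\Big).$$

As $\varepsilon\to0$, the law of $X_j$ tends to $N(0,K_{jj})$. For fixed $L$, one comparison matrix serves for all small $\varepsilon$ and the constant $c$ stays bounded, so (15) is uniform in $\varepsilon$. Each $b_j^t$ is continuous in $\varepsilon$, and it follows that $b_j$ tends to $N(0,K_{jj}-\Delta_{jj})$. Therefore

$$\frac{\mu_i-\tilde\mu_i}\varepsilon\longrightarrow\sum_jK_{ij}h_j\,L^2e^{-K_{jj}/(2L^2)}\big(e^{\Delta_{jj}/(2L^2)}-1\big).$$

As $L\to\infty$, this tends to $\frac12\sum_jK_{ij}h_j\Delta_{jj}$. □

## 6 Discussion

The Gaussian theorem of [24] has two conclusions about accuracy: the means are exact, and the variances miss a sum over replicas. Inequality (8) links them. Loops create an error $\Delta$ in the second moments. The third derivatives or third cumulants of the potentials convert it into an error in the first moments, and the covariance $K$ carries that error through the graph. For Gaussians the conversion factor is zero. Claim 7 shows that the resulting bound is attained to first order on every loopy graph.

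The bounds (9) and (10) can be evaluated from the local constants and Gaussian computations alone. They require the inverse of $M$ and the node and edge covariances returned by Gaussian belief propagation for $M$.

The results have limits. Dominance is a worst-case condition on the conditional laws, and for binary models, methods tailored to that case apply at some couplings where it fails. Claim 5 dispenses with dominance, but it assumes convergence, controls only the root-mean-square error, and is not claimed to be sharp. We do not know whether a sharp bound at each node holds in that wider regime.
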